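# Function Classes Reached by Bias-free Neural Networks: A Classification from Three Layers On

Claude

*Autonomous unpublished manuscript*

## Abstract

One explanation of in-context learning is that a transformer runs gradient descent on a neural network, which in turn approximates the target function. In the construction of Wang, Jiang and Li (2024), this network has a general activation and no bias terms, so the classical universal approximation theorems do not apply to it. We determine what such networks can approximate, for every continuous non-polynomial activation, every compact input set and every depth $n\ge3$. Apart from the value at the origin, the only obstructions are finite identities $\sum_jc_jf(\lambda_j\mathbf x)=0$ that can be read off from the activation. It follows that if any depth is universal, then four layers are. Three layers suffice except for an explicit family of activations, log-periodic with an irrational exponent, which need exactly four. Sigmoid, softplus, GELU and SiLU need exactly three layers, while no depth suffices for ReLU or tanh.

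## 1. Introduction

A transformer can fit a function from examples in its prompt while its own parameters stay fixed. A line of work explains this by constructing transformers that run gradient descent on an implicit model. Wang et al. 2024 take the model to be an $n$-layer neural network and use it as a bridge: the transformer trains the network, and an approximation theorem connects the network to a function class.

The networks they train (their Definition 2.4) have no biases, whereas the approximation theorems they invoke use biases. One can restore a bias by appending a constant coordinate to the input. We ask instead what the networks can do as defined.

> Given an activation and a depth, which functions can a network without biases approximate?

Some obstructions are familiar. Bias-free ReLU networks are positively homogeneous, and bias-free tanh networks are odd. With two layers, that is, one hidden layer, there are also subtler obstructions of Müntz type. The issue is which obstructions survive composition. This is hardest when the activation vanishes at zero, since then no layer can produce a nonzero constant.

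In Section 3, we first study 2-layer networks and show that they supply a substitute for the missing bias. We use it to describe the closure of the $n$-layer networks for all $n\ge3$, and then to determine which of these depths are universal.

In Section 4, we apply the classification to ball indicators, linear functions and smooth functions, the three classes considered by Wang et al. 2024.

Our main results are the following.

- From three layers on, a continuous function can be approximated if and only if it can be interpolated on every finite set. We list the resulting constraints explicitly (Theorem 1).
- The least universal depth of a continuous activation is $2$, $3$, $4$ or $\infty$. All four values occur, and we identify exactly the activations with the last two (Theorem 2).
- For GELU, SiLU and softplus, no 2-layer bridge reaches all ball indicators, whatever its width. Three layers do, and they attain the classical rate for smooth functions with only $4d+2$ neurons in the second hidden layer (Theorems 3 and 4).

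### 1.1. Related Work

**In-context learning** Bai et al. 2023 construct transformers that perform gradient descent on 2-layer networks. Wang et al. 2024 treat $n$ layers, and Wu et al. 2024 reduce the number of transformer layers per step to $2n+4$. The implicit networks in both later papers are bias-free.

**Neural networks and approximation theorems** Leshno et al. 1993 prove that, with biases, a continuous activation is universal exactly when it is not a polynomial. They also observe that the bias is essential. Hornik 1993 shows that the biases may be confined to an interval, and to one well-chosen value for analytic activations. Voigtlaender 2020 classifies complex-valued activations, with biases, and finds that more of them are universal for deep networks than for shallow ones.

**Networks without biases** The closest results concern ReLU. Basri et al. 2019 and Zhang et al. 2025 show that 2-layer bias-free ReLU networks miss all nonlinear odd functions. Tang et al. 2020 and Bamberger et al. 2023 show that deeper ones approximate continuous positively homogeneous functions, the latter with two hidden layers. This is the ReLU case of Theorem 1. We know of no earlier classification for general activations.

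Our proofs use circular harmonic expansions of ridge functions, as in tomography (Cormack, 1963), and the localization argument of the Stone–Weierstrass theorem for modules (Nachbin, 1967). Theorem 4 adapts the method of Mhaskar 1996.

## 2. Preliminaries

### 2.1. Neural Networks

Throughout, $r:\mathbb R\to\mathbb R$ is continuous and non-constant, and $d\ge1$. Unless stated otherwise, closures refer to uniform convergence on compact sets.

**Definition 2.1.** ($n$-layer neural networks) Let $\mathcal N_n$ be the set of functions on $\mathbb R^d$ of the form
$$\mathrm{pred}_n(\mathbf w,\mathbf x)=\mathbf W^{(n)}r(\mathbf W^{(n-1)}\cdots r(\mathbf W^{(1)}\mathbf x)),$$
with scalar output and arbitrary widths and weights. Equivalently, $\mathcal N_1$ consists of the linear forms and $\mathcal N_{n+1}=\operatorname{span}\{r\circ g:g\in\mathcal N_n\}$.

We call depth $n$ *universal* if $\overline{\mathcal N}_n$ contains every continuous function that vanishes at the origin. If $r(0)=0$, nothing more is possible. If $r(0)\ne0$, constants are networks, so a universal depth reaches every continuous function.

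### 2.2. Symmetries of the Activation

**Definition 2.2.** (Self-similar activations) The activation is *self-similar of degree $\alpha$* if $r(\lambda t)=\lambda^\alpha r(t)$ for all $t$ and some positive $\lambda\ne1$. It is *homogeneous* if this holds for all $\lambda>0$. A self-similar activation satisfies
$$r(\pm e^u)=e^{\alpha u}p_\pm(u),$$
where the *profiles* $p_+$ and $p_-$ are continuous and have a common period.

Let $\mathbb R^*=\mathbb R\setminus\{0\}$. Let $G$ be the set of $\lambda\in\mathbb R^*$ for which there is a number $\chi(\lambda)$ with $r(\lambda t)=\chi(\lambda)r(t)$ for all $t$. We follow these symmetries through the layers by setting
$$G_1=\mathbb R^*,\quad\chi_1(\lambda)=\lambda,\qquad G_{n+1}=\{\lambda\in G_n:\chi_n(\lambda)\in G\},\quad\chi_{n+1}=\chi\circ\chi_n .$$
Thus $G_2=G$, and $g(\lambda\mathbf x)=\chi_n(\lambda)g(\mathbf x)$ for all $g\in\mathcal N_n$ and $\lambda\in G_n$.

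**Definition 2.3.** (Dilation identities) A *depth-$n$ identity* is a finite family $(c_j,\lambda_j)$, with real $c_j$ and distinct $\lambda_j\in G_{n-1}$, such that
$$\sum_jc_j\,r\big(\chi_{n-1}(\lambda_j)\,t\big)=0\qquad\text{for all }t\in\mathbb R .$$
It is *nontrivial* if some $c_j\ne0$.

Taking $t$ to be the input of a neuron in the last hidden layer shows that every $g\in\mathcal N_n$ satisfies $\sum_jc_jg(\lambda_j\mathbf x)=0$. A nontrivial identity therefore rules out universality.

### 2.3. In-context Learning

A prompt consists of examples $(\mathbf x_i,f(\mathbf x_i))_{i\le N}$ and an independent query $\mathbf x_{N+1}\sim\mathrm P$. A transformer that works through the bridge predicts $\mathrm{pred}_n(\hat{\mathbf w},\mathbf x_{N+1})$, where $\hat{\mathbf w}$ is computed from the examples. Its root mean squared error is at least
$$\delta_n(f)=\inf_{g\in\mathcal N_n}\|f-g\|_{L^2(\mathrm P)},$$
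however many heads, examples and gradient steps it uses. Our results concern this approximation error. They make no claim that gradient descent attains the infimum.

## 3. Approximation by Multi-layer Neural Networks without Biases

### 3.1. 2-layer Neural Networks

Let $\mathcal R\subset C(\mathbb R)$ be the closed span of the dilates $t\mapsto r(at)$, $a\in\mathbb R$. Depth $2$ is universal if and only if $\mathcal R$ contains every continuous function vanishing at $0$. For necessity, restrict to a line. For sufficiency, use that the $l$-th powers of linear forms span the homogeneous polynomials of degree $l$.

This condition can fail without any finite obstruction. Take $r(t)=\sum_{j\ge1}t^{j^2}/(j^2)!$ and distinct points $x_i\in(0,1]$. If $\sum_ic_ir(ax_i)=0$ for all $a$, then $\sum_ic_ix_i^{j^2}=0$ for all $j$, which forces every $c_i$ to vanish. So 2-layer networks interpolate all such data. By Müntz's theorem they are nevertheless not universal.

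The next lemma says what every non-polynomial activation does provide. A *monomial* is a function $t^l$ with an integer $l\ge1$.

**Lemma 3.1** (Ratios or monomials). *Suppose $r$ is not a polynomial and $r(0)=0$. There is a dilation-invariant subspace $\mathcal E\subset\mathcal R$ with the following properties.*

1. *For $\psi\in\mathcal E$ and bounded continuous $h:\mathbb R\to\mathbb R$, the function $\psi(y_0)h(y_1/y_0)$, set to $0$ where $y_0=0$, is a limit of 2-layer networks on $\mathbb R^2$.*
2. *If $\mathcal R$ contains no monomial, then $\mathcal E=\mathcal R$.*
3. *If $\mathcal E=0$, then $\mathcal R$ contains infinitely many monomials. They include an even one unless $r$ is odd, and an odd one unless $r$ is even.*

Property 1 is the substitute for a bias. A hidden layer can use one incoming signal as a unit and apply any bounded continuous function to another signal measured in that unit. When $\mathcal E=0$, a second hidden layer instead multiplies monomials, and the resulting degrees are dense enough for Müntz's theorem.

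### 3.2. $n$-layer Neural Networks

**Theorem 1** (Closure of $n$-layer NNs). *Let $r$ be continuous and not a polynomial, let $n\ge3$, and let $\mathcal X\subset\mathbb R^d$ be compact. For $f\in C(\mathcal X)$ the following are equivalent.*

- *(a) $f$ is a uniform limit on $\mathcal X$ of networks in $\mathcal N_n$.*
- *(b) On every finite subset of $\mathcal X$, $f$ agrees with some network in $\mathcal N_n$.*
- *(c) $\sum_jc_jf(\lambda_j\mathbf x)=0$ for every depth-$n$ identity and every $\mathbf x\neq0$ with all $\lambda_j\mathbf x\in\mathcal X$. In addition, $f(0)=0$ if $0\in\mathcal X$ and $r(0)=0$.*

The example in Section 3.1 shows that the theorem fails for $n=2$. Working out the identities gives a bias-free counterpart of the theorem of Leshno et al. 1993.

**Theorem 2** (Universal depths). *Let $r$ be continuous and non-constant.*

1. *If $r$ is a polynomial, is even, is odd, is homogeneous, or is self-similar of rational degree, then no depth is universal.*
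2. *For every other $r$, all depths $n\ge4$ are universal. Depth $3$ is also universal, unless $r$ is self-similar and both profiles are trigonometric polynomials. In that case depths $2$ and $3$ are not universal.*

*Remark 3.2.* The activation
$$r(t)=t^{\sqrt2}(4+\cos\log t)\ \ (t>0),\qquad r(t)=0\ \ (t\le0)$$
is convex, nondecreasing and $C^1$, and it needs exactly four layers. With $\lambda=e^{2\pi}$ and $Sg(\mathbf x)=g(\lambda\mathbf x)$, each of its 3-layer networks satisfies
$$(S-\lambda^2)\big(S^2-2\lambda^2\cos(2\pi\sqrt2)\,S+\lambda^4\big)g=0 .$$
If the exponent is changed to $3/2$, or the cosine is deleted, no depth is universal.

**Corollary 3.3** (Lipschitz activations). *Let $r$ be Lipschitz and not affine. If $r$ is even, or $r(\lambda t)\equiv\lambda r(t)$ for some real $\lambda\notin\{0,1\}$, then no depth is universal. Otherwise every depth $n\ge3$ is universal.*

For the common activations this gives the following table.

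| Activation | $\overline{\mathcal N}_n$ for $n\ge3$ | Least universal depth |
|---|---|---|
| ELU | continuous functions with $f(0)=0$ | 2 |
| GELU, SiLU | continuous functions with $f(0)=0$ | 3 |
| sigmoid, softplus | all continuous functions | 3 |
| tanh, arctan, sine | odd continuous functions | none |
| ReLU | continuous functions, positively homogeneous of degree 1 | none |

## 4. Function Classes Reached In-context

### 4.1. Indicator Functions of $L_2$ Balls

Let $\mathrm P$ be supported on $\{\|\mathbf x\|\le R\}$ with a positive density there.

**Theorem 3.** *For $n\ge3$, we have $\delta_n(f)=0$ for every ball indicator $f$ if and only if depth $n$ is universal. For sigmoid, softplus, GELU and SiLU, some ball indicator has $\delta_2(f)>0$, while every ball indicator has $\delta_3(f)=0$.*

Wang et al. 2024, using Safran & Shamir 2017, argue that a 2-layer bridge to these functions is exponentially expensive. Without biases, no width suffices for these four activations.

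*Remark 4.1.* For ReLU the error is large at every depth. Let $f$ indicate the unit ball, let $\mathrm P$ be uniform with $R>1$, and put $q=R^{-d}$. A network is linear along each ray, and optimizing its slope gives
$$\delta_n(f)^2\ge q-\frac{d(d+2)}{(d+1)^2R^2}\,q^2>q(1-q).$$
This is worse than the best constant prediction, so the constant input coordinate cannot be dispensed with.

### 4.2. Linear Functions

Suppose $r$ is neither a polynomial nor self-similar. Then $G\subset\{\pm1\}$, and the only possible identity is that of parity. By Theorem 1, a nonzero linear function lies in $\overline{\mathcal N}_n$, $n\ge3$, if and only if $r$ is not even.

### 4.3. Smooth Functions

The cube $[0,1]^d$ contains no pair of opposite nonzero points. So for the activations of Section 4.2, three layers approximate every continuous function on the cube, subject only to $f(0)=0$ when $r(0)=0$. For three common activations we can also bound the size.

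**Theorem 4.** *Let $r$ be GELU, SiLU or softplus, and let $k\ge1$ be an integer. Let $f$ lie in the unit ball of $W^{k,\infty}([0,1]^d)$, with $f(0)=0$ in the first two cases. For every $\delta\in(0,1)$, some network in $\mathcal N_3$ with hidden widths*
$$K_1\le C(d,k)\,\delta^{-d/k},\qquad K_2=4d+2$$
*is uniformly within $\delta$ of $f$.*

*Remark 4.2.* Wang et al. 2024 use a network of this width and of depth $\mathcal O(\log(1/\delta))$, taken from Yarotsky 2017. With biases and a smooth activation, two layers attain the same rate (Mhaskar, 1996). One further layer of $\mathcal O(d)$ neurons therefore makes up for the absence of biases.

## 5. Conclusion

From three layers on, bias-free networks with a non-polynomial activation are limited only by their value at the origin and by finite dilation identities. Either these identities persist at every depth or they disappear by the fourth layer. This determines which continuous functions a transformer can reach through such a bridge. Rates for general activations, and the convergence of in-context gradient descent to good approximants, are not settled here.

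## A. Dilations of the Activation

We use the following classical results.

- **Leshno et al. 1993.** If $r$ is continuous and not a polynomial, the functions $r(at+b)$ span a dense subspace of $C(\mathbb R)$.
- **Müntz** (Borwein & Erdélyi, 1995). For a set $\Lambda$ of positive integers, the powers $t^l$, $l\in\Lambda$, span a dense subspace of $\{u\in C[0,R]:u(0)=0\}$ if and only if $\sum_{l\in\Lambda}1/l=\infty$.
- **Stone–Weierstrass.** On a compact set, the closure of a unital algebra of real continuous functions contains every continuous function that takes equal values at any two points the algebra does not separate.
- **Fejér.** If $\Psi(t,\beta)$ is continuous and $2\pi$-periodic in $\beta$, its Fejér means in $\beta$ converge to it uniformly for bounded $t$.

**Lemma A.1.**

1. *Each $G_n$ is a closed subgroup of $\mathbb R^*$, and $\chi_n:G_n\to\mathbb R^*$ is a continuous homomorphism.*
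2. *$-1\in G$ if and only if $r$ is even or odd. Then $-1\in G_n$ and $\chi_n(-1)=\chi(-1)$ for all $n\ge2$.*
3. *$G\not\subset\{\pm1\}$ if and only if $r$ is self-similar. Then $\alpha>0$, $r(0)=0$, and $|\chi(\lambda)|=|\lambda|^\alpha$ on $G$.*
4. *If $r$ is not homogeneous, every infinite closed subgroup of $G$ equals $\lambda^{\mathbb Z}$ or $\pm\lambda^{\mathbb Z}$ for some $\lambda$ with $0<|\lambda|<1$.*

*Proof.* If $r(t_0)\ne0$, then $\chi(\lambda)=r(\lambda t_0)/r(t_0)$. This gives part 1 for $G$, and induction gives it for $G_n$. Part 2 follows from $\chi(-1)^2=1$.

If $\lambda\in G$ and $|\lambda|\ne1$, then $\lambda^2$ witnesses self-similarity, and the converse is clear. Now let $r(t)=\lambda^{-j\alpha}r(\lambda^jt)$ with $0<\lambda<1$. Letting $j\to\infty$ shows that $\alpha\le0$ would make $r$ constant. So $\alpha>0$ and $r(0)=0$.

The function $M(T)=\max_{|t|\le T}|r(t)|$ then lies between two positive multiples of $T^\alpha$. For every $\lambda\in G$ we have $M(|\lambda|^j)=|\chi(\lambda)|^jM(1)$, which proves part 3.

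If $G\supset(0,\infty)$, part 3 shows that $r$ is homogeneous. Otherwise $G$ is discrete, and the absolute values of an infinite subgroup form an infinite cyclic group. This gives part 4. □

**Lemma A.2.** *Let $r(0)=0$ and $\mathbf x,\mathbf x'\ne0$. As $g$ ranges over $\mathcal N_n$, $g(\mathbf x)$ takes every real value. If there is a constant $c$ with $g(\mathbf x')=c\,g(\mathbf x)$ for all $g\in\mathcal N_n$, then $\mathbf x'\in G_n\mathbf x$.*

*Proof.* Both claims hold for $n=1$, and the first passes to $n+1$ because $r\not\equiv0$.

Suppose $r(g(\mathbf x'))=c\,r(g(\mathbf x))$ for all $g\in\mathcal N_n$. If the two evaluations were linearly independent on $\mathcal N_n$, we could arrange $g(\mathbf x)=0$ and $r(g(\mathbf x'))\ne0$, a contradiction. By induction, $\mathbf x'=\lambda\mathbf x$ with $\lambda\in G_n$. Then $r(\chi_n(\lambda)t)=c\,r(t)$ for all $t$, so $\lambda\in G_{n+1}$. □

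Suppose now that $r$ is self-similar with profiles of period $L$. Then $p(t)=r(t)/|t|^\alpha$ is a continuous function on the compact group $\mathbb R^*/e^{L\mathbb Z}$. The characters of this group are
$$\gamma_{s,m}(t)=\operatorname{sgn}(t)^s|t|^{2\pi im/L},\qquad s\in\{0,1\},\ m\in\mathbb Z.$$
For $0<|\mu|<1$ put
$$Z_\mu=\{|\mu|^\alpha\gamma(\mu):\hat p(\gamma)\ne0\}.$$
This set is closed under conjugation and lies on a circle of radius less than $1$.

**Lemma A.3.** *For a summable sequence $(c_j)_{j\ge0}$, we have $\sum_jc_jr(\mu^jt)\equiv0$ if and only if $\sum_jc_jz^j$ vanishes on $Z_\mu$. If $Z_\mu$ is infinite, only the zero sequence has this property. If $Z_\mu$ is finite, the real coefficients of $\prod_{\zeta\in Z_\mu}(z-\zeta)$ have it.*

*Proof.* Divide the sum by $|t|^\alpha$. The resulting series converges uniformly, and its Fourier coefficient at $\gamma$ is $\hat p(\gamma)\sum_jc_j(|\mu|^\alpha\gamma(\mu))^j$. A nonzero holomorphic function on the unit disc has finitely many zeros on each smaller circle. □

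**Proof of Lemma 3.1.** Call $\phi\mapsto\int\phi(ut)\,d\nu(u)$ an *averaging operator* if $\nu$ is a compactly supported finite signed measure. These operators are continuous on $C(\mathbb R)$ and commute with each other and with dilations. By Riemann sums, they preserve every closed dilation-invariant subspace.

For $l\ge0$, define two averaging operators:
$$T_l\phi(t)=\frac1{2\pi}\int_0^{2\pi}\phi(t\cos\beta)\cos l\beta\,d\beta,\qquad B_l\phi(t)=\phi(t)-(2l+2)\int_0^1u^{l+1}\phi(ut)\,du .$$
Let $\mathcal E_l=\overline{T_l\mathcal R}\subset\mathcal R$. This space is dilation-invariant, and its elements have the parity of $l$. Set
$$\mathcal E^{(s)}=\bigcap_{l\equiv s\ (\mathrm{mod}\ 2)}\mathcal E_l,\qquad\mathcal E=\mathcal E^{(0)}+\mathcal E^{(1)} .$$

**The spaces decrease.** $T_l$ multiplies $t^j$ by $2^{-j}\binom{j}{(j-l)/2}$ when $j-l$ is even and nonnegative, and by $0$ otherwise. $B_l$ multiplies $t^j$ by $(j-l)/(j+l+2)$. So $T_{l+2}=B_lT_l$ on polynomials, and by continuity on $C(\mathbb R)$. Hence
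$$B_l\mathcal E_l\subset\mathcal E_{l+2}\subset\mathcal E_l .$$

**If $\mathcal E_{l+2}\neq\mathcal E_l$, then $t^l\in\mathcal R$.** By Hahn–Banach there are $\phi\in\mathcal E_l$ and a compactly supported measure $\nu$ that annihilates $\mathcal E_{l+2}$ and has $\int\phi\,d\nu=1$. Let $v(t)=\int\phi(ut)\,d\nu(u)$. Then $v\in\mathcal E_l$, $v(1)=1$, and
$$B_lv(t)=\int(B_l\phi)(ut)\,d\nu(u)=0 .$$
For $t>0$ this says $t^{l+2}v(t)=(2l+2)\int_0^tu^{l+1}v(u)\,du$. Differentiating gives $tv'=lv$. So $v(t)=t^l$ for $t>0$, and by parity and continuity everywhere. Since $v(0)=0$, we have $l\ge1$.

**Property 2.** The Fourier coefficients of $\beta\mapsto\phi(t\cos\beta)$ are the numbers $T_l\phi(t)$. If $\phi\in\mathcal R$ has parity $s\in\{0,1\}$, they vanish unless $l\equiv s$. Fejér's theorem at $\beta=0$ then gives $\phi\in\mathcal E_s$. So $\mathcal E_0$ and $\mathcal E_1$ are the even and odd parts of $\mathcal R$. If $\mathcal R$ contains no monomial, neither chain ever drops, and $\mathcal E=\mathcal R$.

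**Property 3.** Let $r_s$ be the part of $r$ of parity $s$, and suppose $\mathcal E=0$. If $r_s\ne0$, the chain of parity $s$ starts at a nonzero space. It must therefore drop, which produces a monomial of that parity.

If this chain drops only finitely often, then $\mathcal E_l=0$ for some $l\equiv s$. For every $t$, the function $r_s(t\cos\beta)$ is then a cosine polynomial of degree less than $l$. So $r_s$ is a polynomial on every interval $[-t,t]$, and hence on $\mathbb R$. This cannot hold for both parities, so one chain drops infinitely often.

**Property 1.** Let $\mathcal U$ be the closure of the 2-layer networks on $\mathbb R^2$, and write $(y_0,y_1)=\rho(\cos\omega,\sin\omega)$. For $\phi\in\mathcal R$, the ridge functions $\phi(\rho\cos(\omega-\beta))$ lie in $\mathcal U$. Integrate them against $\cos l\beta$ and $\sin l\beta$ and take limits. This gives
$$v(\rho)\cos l\omega,\ \ v(\rho)\sin l\omega\ \in\mathcal U\qquad\text{for all }v\in\mathcal E_l. \tag{1}$$

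It suffices to treat $\psi\in\mathcal E^{(s)}$. The function in question is $\Psi(\rho,\omega)=\psi(\rho\cos\omega)h(\tan\omega)$. It is continuous, because $h$ is bounded and $\psi(0)=0$.

Each cosine or sine coefficient of $\Psi$ in $\omega$ is an average of dilates of $\psi$, so it lies in $\mathcal E^{(s)}$. Since $\Psi(\rho,\omega+\pi)=(-1)^s\Psi(\rho,\omega)$, only frequencies $l\equiv s$ occur. By (1), the Fejér means of $\Psi$ lie in $\mathcal U$, and so does $\Psi$. □

## B. Approximation by $n$-layer Neural Networks

We repeatedly use one consequence of Definition 2.1. If $\Psi$ is a limit of 2-layer networks on $\mathbb R^m$ and $g_1,\dots,g_m\in\overline{\mathcal N}_n$, then $\Psi(g_1,\dots,g_m)\in\overline{\mathcal N}_{n+1}$.

**Proof of Theorem 1.** The restrictions of $\mathcal N_n$ to a finite set form a finite-dimensional vector space, which is closed. So (a) implies (b). Networks satisfy (c), so (b) implies (c). We now assume (c) and prove (a) in three cases.

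By Lemma A.1(2), if $r$ is even or odd, then (c) includes
$$f(-\mathbf x)=\chi(-1)f(\mathbf x)\qquad\text{whenever }\pm\mathbf x\in\mathcal X. \tag{2}$$

**Case 1: $r(0)\ne0$.** Here $\mathcal N_k$ contains the constants for $k\ge2$. By the theorem of Leshno et al., $e^g\in\overline{\mathcal N}_n$ for all $g\in\mathcal N_{n-1}$. These functions span a unital algebra.

Suppose $\mathcal N_2$ does not separate two distinct points. They must be linearly dependent, since $r$ is not constant. Write them as $\mathbf x\neq0$ and $\lambda\mathbf x$ with $|\lambda|\le1$. Then $r(\lambda t)\equiv r(t)$. If $|\lambda|<1$, iteration makes $r$ constant. So $\lambda=-1$ and $r$ is even.

If $g\in\mathcal N_k$, $k\ge2$, separates two points, then so does $r(ag+b)\in\mathcal N_{k+1}$ for suitable $a,b$. Stone–Weierstrass and (2) now give (a).

**Case 2: $r(0)=0$ and $\mathcal E=0$.** Let $\Lambda=\{l:t^l\in\mathcal R\}$, which is infinite by Lemma 3.1(3). Let $\Lambda_k$ be the set of $l\ge1$ such that $\overline{\mathcal N}_k$ contains all homogeneous polynomials of degree $l$. Then $\Lambda\subset\Lambda_2$. Call a parity $s$ *present* if $r_s\ne0$.

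Suppose $\Lambda_k$ contains $a<b$ whose parities are exactly the present ones. This holds for $k=2$ by Lemma 3.1(3). For $m\in\Lambda$, the $m$-th power of every element of $\overline{\mathcal N}_k$ lies in $\overline{\mathcal N}_{k+1}$. By polarization, so does every product of $m$ elements. Therefore
$$ma+j(b-a)\in\Lambda_{k+1}\qquad(0\le j\le m).$$

If both parities are present, these numbers alternate in parity. If only one is present, they all have it. Each present parity thus receives at least $m/2$ numbers in $[ma,mb]$, and their reciprocals sum to at least $1/(2b)$. As $m$ is arbitrarily large, $\sum1/l$ diverges over the $l\in\Lambda_{k+1}$ of each present parity. The hypothesis now holds for $k+1$, so this divergence holds for every $\Lambda_n$ with $n\ge3$.

Let $p$ be a homogeneous polynomial whose degree $j\ge1$ has a present parity. For $l\in\Lambda_n$ with $l>j$ and $l\equiv j$, the polynomial $p(\mathbf x)\|\mathbf x\|^{l-j}$ lies in $\overline{\mathcal N}_n$. By Müntz's theorem, so does $p(\mathbf x)\min(1,\|\mathbf x\|/\tau)$ for every $\tau>0$. Letting $\tau\to0$ gives $p\in\overline{\mathcal N}_n$.

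Extend $f$ continuously to $\mathcal X\cup\{0\}$ with $f(0)=0$. If $r$ is even or odd, extend it also to $-\mathcal X$ by (2). Approximate the extension by a polynomial, take the even or odd part if needed, and delete the constant term. This proves (a).

**Case 3: $r(0)=0$ and $\mathcal E\ne0$.** Write $H=G_{n-1}$ and $\kappa=\chi_{n-1}$. Since $n\ge3$, we have $H\subset G$. We approximate $f$ on each orbit $H\mathbf x$ and then glue the approximants.

*Step 1: invariant multipliers.* Let $\psi\in\mathcal E$ and $g_0\in\mathcal N_{n-1}$. Let $F$ be bounded, continuous and $H$-invariant on $\mathbb R^d\setminus\{0\}$. We claim that
$$\psi(g_0)F\in\overline{\mathcal N}_n, \tag{3}$$
where the product is $0$ at the origin.

The functions $\cos(g/g_0)$ and $\sin(g/g_0)$, for $g\in\mathcal N_{n-1}$, span a unital algebra $\mathcal A$ of bounded continuous functions on $\Omega=\{g_0\ne0\}$. By Lemma 3.1(1), $\psi(g_0)\mathcal A\subset\overline{\mathcal N}_n$. The same holds for the closure $\overline{\mathcal A}$ in the supremum norm on $\Omega$.

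Suppose $\mathcal A$ does not separate $\mathbf x,\mathbf x'\in\Omega$. Rescaling $g$ shows that every ratio $g/g_0$ agrees at the two points. By Lemma A.2, $\mathbf x'\in H\mathbf x$, so $F(\mathbf x)=F(\mathbf x')$.

Fix a closed ball $B$ and $\tau>0$. By Stone–Weierstrass, some $F_1\in\mathcal A$ is within $\tau$ of $F$ on $B\cap\{|g_0|\ge\tau\}$. Clip $F_1$ to $[-\|F\|_\infty,\|F\|_\infty]$, which keeps it in $\overline{\mathcal A}$. On $B$,
$$|\psi(g_0)(F-F_1)|\le\tau\max_B|\psi(g_0)|+2\|F\|_\infty\max_{|t|\le\tau}|\psi(t)| .$$
The right side tends to $0$ with $\tau$, which proves (3).

*Step 2: one orbit.* Fix $\mathbf x\ne0$ and $\epsilon>0$. We find a function $u_{\mathbf x}=\psi\circ g_0$, with $\psi\in\mathcal E$ and $g_0\in\mathcal N_{n-1}$, such that $|f-u_{\mathbf x}|<\epsilon$ on $H\mathbf x\cap\mathcal X$.

Choose $g_0$ with $g_0(\mathbf x)=1$, so that $\psi(g_0(\lambda\mathbf x))=\psi(\kappa(\lambda))$ for $\lambda\in H$. Consider the vector space
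$$\mathcal P=\{\psi\circ\kappa:\psi\in\mathcal E\}$$
of functions on $H$. Every relation $\sum_jc_jv(\lambda_j)=0$ that holds for all $v\in\mathcal P$ is a depth-$n$ identity, for one of two reasons.

- If $\mathcal R$ contains no monomial, then $\mathcal E=\mathcal R$, and we may take $\psi$ to be any dilate of $r$.
- Suppose $t^l\in\mathcal R$. Every $\phi\in\mathcal R$ satisfies $\phi(\lambda t)=\chi(\lambda)\phi(t)$ for $\lambda\in G$, so $\chi(\lambda)=\lambda^l\in G$. Hence $\kappa(H)\subset G$, and $\mathcal P$ is the line spanned by $\chi\circ\kappa$. The relation reads $\sum_jc_j\chi(\kappa(\lambda_j))=0$, and multiplying by $r(t)$ gives the identity.

Suppose first that $\dim\mathcal P<\infty$. For each $\lambda\in H$ with $\lambda\mathbf x\in\mathcal X$, assign the number $f(\lambda\mathbf x)$ to the evaluation functional at $\lambda$. By (c), this defines a linear functional on a subspace of $\mathcal P^*$. It is represented by an element of $\mathcal P$, which matches $f$ exactly on $H\mathbf x\cap\mathcal X$.

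Suppose next that $\dim\mathcal P=\infty$. Then $\mathcal E=\mathcal R$ and $H$ is infinite. Also $r$ is not homogeneous, since otherwise $\dim\mathcal R\le2$. By Lemma A.1, $r$ is self-similar and $H$ is $\lambda^{\mathbb Z}$ or $\pm\lambda^{\mathbb Z}$ with $0<|\lambda|<1$. The number $\mu=\kappa(\lambda)$ also satisfies $0<|\mu|<1$. If $-1\in H$, all elements of $\mathcal P$ have the parity in (2), so they are determined by their values on $\lambda^{\mathbb Z}$.

The set $Z_\mu$ is infinite. Otherwise, by Lemma A.3, all sequences $(\psi(\mu^j))_{j\in\mathbb Z}$ would obey one linear recurrence with nonzero roots, and $\mathcal P$ would be finite-dimensional. By Lemma A.3 and Hahn–Banach, for every $j_0$ the sequences $(\psi(\mu^j))_{j\ge j_0}$, $\psi\in\mathcal R$, are uniformly dense among the sequences tending to $0$.

Choose $j_0$ so that $\pm\lambda^j\mathbf x\notin\mathcal X$ for $j<j_0$. Let $b_j=f(\lambda^j\mathbf x)$ when this is defined. If it is not, but $-1\in H$ and $-\lambda^j\mathbf x\in\mathcal X$, let $b_j=\chi(-1)f(-\lambda^j\mathbf x)$. Otherwise let $b_j=0$. Then $b_j\to0$: if infinitely many of these points lie in $\mathcal X$, then $0\in\mathcal X$ and $f(0)=0$. Approximating $(b_j)_{j\ge j_0}$ gives $u_{\mathbf x}$.

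*Step 3: gluing.* The set
$$C_{\mathbf x}=\{\mathbf y\in\mathcal X:|f(\mathbf y)-u_{\mathbf x}(\mathbf y)|\ge\epsilon\}$$
is compact and misses both $0$ and $H\mathbf x$. If some $C_{\mathbf x}$ is empty, we are done. Otherwise each $HC_{\mathbf x}$ is a nonempty, closed, $H$-invariant subset of $\mathbb R^d\setminus\{0\}$ that misses $\mathbf x$.

Fix $\mathbf x_0\ne0$. By compactness, $C_{\mathbf x_0}$ is covered by the complements of finitely many sets $HC_{\mathbf x_1},\dots,HC_{\mathbf x_q}$. By invariance, $\bigcap_{i=0}^qHC_{\mathbf x_i}=\emptyset$.

Let $d_i$ be the distance to $HC_{\mathbf x_i}$ in the dilation-invariant metric
$$\left|\log\frac{\|\mathbf y\|}{\|\mathbf y'\|}\right|+\left\|\frac{\mathbf y}{\|\mathbf y\|}-\frac{\mathbf y'}{\|\mathbf y'\|}\right\| .$$
The functions $F_i=d_i/\sum_jd_j$ are continuous, nonnegative and $H$-invariant, and they sum to $1$. Each $F_i$ vanishes on $C_{\mathbf x_i}$. So $\sum_iF_iu_{\mathbf x_i}$ is within $\epsilon$ of $f$ on $\mathcal X$, and by (3) it lies in $\overline{\mathcal N}_n$. □

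**Proof of Theorem 2.** *Part 1.* If $r$ is a polynomial, $\mathcal N_n$ is finite-dimensional. In each other case, every $G_n$ contains an element different from $1$:

- $-1$, if $r$ is even or odd;
- $2$, if $r$ is homogeneous;
- $\lambda^{b^n}$, if $r(\lambda t)\equiv\lambda^{a/b}r(t)$ with $\lambda>0$, $\lambda\ne1$ and positive integers $a,b$.

The corresponding symmetry of $\mathcal N_n$ rules out universality.

*Part 2.* By Theorem 1, a depth $n\ge3$ is universal exactly when it has no nontrivial identity. In particular, it is universal if $G_{n-1}=\{1\}$. If $r$ is not self-similar, then $G=\{1\}$, so all depths $n\ge3$ are universal.

Otherwise $\alpha$ is irrational, and Lemma A.1 gives $G=\lambda^{\mathbb Z}$ with $0<|\lambda|<1$. Depth $2$ is not universal, since $G\ne\{1\}$. For $j\ne0$, the number $|\chi(\lambda^j)|=|\lambda|^{j\alpha}$ is not an integer power of $|\lambda|$. So $G_3=\{1\}$, and all depths $n\ge4$ are universal.

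Put $\mu=\chi(\lambda)$. A nontrivial depth-3 identity is a linear dependence among the functions $r(\mu^jt)$, $j\in\mathbb Z$. By Lemma A.3, one exists if and only if $Z_\mu$ is finite. With the period $L=-2\log|\lambda|$, we have
$$\gamma_{s,m}(\mu)=\pm e^{-i\pi m\alpha}.$$
Since $\alpha$ is irrational, different $m$ give different values. So $Z_\mu$ is finite exactly when $p$ has finitely many nonzero Fourier coefficients, that is, when both profiles are trigonometric polynomials. □

**Proof of Corollary 3.3 and the table.** A Lipschitz polynomial is affine. A Lipschitz self-similar activation has $\alpha=1$, because $M(T)\le CT$ for all $T>0$. The corollary now follows from Theorem 2.

A self-similar function of degree $1$ that is differentiable at $0$ is linear. So ReLU is the only self-similar activation in the table, and it has $G=(0,\infty)$ and $\chi(\lambda)=\lambda$. The middle column follows from Theorem 1.

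For GELU, SiLU and softplus, $r(t)-r(-t)=t$, so every 2-layer network has a linear odd part. For sigmoid, $r(t)+r(-t)=1$, so every 2-layer network has a constant even part. Depth $2$ is therefore not universal for these four.

For ELU, the even and odd parts equal $(t+e^{-t}-1)/2$ and $(t-e^{-t}+1)/2$ on $t\ge0$. Taking forward differences in the dilation factor at $0$ puts $|t|^j$ and $\operatorname{sgn}(t)|t|^j$ in $\mathcal R$ for all $j\ge2$. By Müntz's theorem and Section 3.1, depth $2$ is universal. □

## C. Function Classes

**Proof of Theorem 3.** Continuous functions vanishing at $0$ are dense in $L^2(\mathrm P)$, so universality gives $\delta_n(f)=0$.

Suppose depth $n\ge3$ is not universal. If $r$ is a polynomial, $\mathcal N_n$ is a finite-dimensional space of polynomials. It is closed in $L^2(\mathrm P)$ and omits the indicators of small balls.

Otherwise Theorem 1 gives an identity with $c_1\ne0$. Choose $\mathbf x_0\ne0$ with every $\lambda_j\mathbf x_0$ in the interior of the support. Let $f$ indicate a closed ball centered at $\lambda_1\mathbf x_0$ that contains no other $\lambda_j\mathbf x_0$. Then $\sum_jc_jf(\lambda_j\mathbf x)=c_1$ near $\mathbf x_0$. If $\delta_n(f)=0$, some sequence of networks converges to $f$ almost everywhere on the support. This sum would then vanish almost everywhere near $\mathbf x_0$, a contradiction.

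For the four named activations, depth $3$ is universal. Having a linear odd part, or a constant even part, is preserved by almost everywhere limits. The indicator of a small ball away from the origin has neither property, so $\delta_2(f)>0$. □

**Proof of Theorem 4.** By Jackson's theorem (see Mhaskar, 1996), for each $m\ge1$ there is a polynomial $p$ of total degree at most $m$ with $\|f-p\|_\infty\le C(d,k)m^{-k}$. If $f(0)=0$, we may take $p(0)=0$ after doubling the constant. Choose $m=\mathcal O(\delta^{-1/k})$ so that the error is at most $\delta/2$. Write
$$p=q_0+\sum_{i=1}^dx_iq_i,$$
where $q_0$ collects the even and linear terms, and $q_1,\dots,q_d$ are even polynomials without constant term.

All three activations have $r^{(j)}(0)\ne0$ for $j=1$ and for every even $j\ge2$. This follows from the Taylor series of the Gaussian density and of $\tanh$. Softplus also has $r(0)\ne0$.

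Choose $J=\binom{m+d-1}{d-1}$ linear forms $\ell_i$ whose $m$-th powers span the homogeneous polynomials of degree $m$. By differentiation, their $j$-th powers span those of degree $j$ for every $j\le m$. Let the first hidden layer consist of the neurons $r(ah\,\ell_i(\mathbf x))$, for $a=0,\dots,m$ and $i\le J$. Its width is $(m+1)J=\mathcal O(m^d)$.

As $h\to0$, the $j$-th forward difference in $a$, divided by $h^j$, converges uniformly to $r^{(j)}(0)\ell_i^j$. Linear combinations of this one layer therefore approximate all the $q_i$ and $x_i$ as closely as we wish.

In the second hidden layer, two neurons pass on $q_0$, using $u=r(u)-r(-u)$. Four neurons approximate each product $x_iq_i$, using
$$uv=\lim_{\tau\to0}\frac{r(\tau(u+v))+r(-\tau(u+v))-r(\tau(u-v))-r(-\tau(u-v))}{4\tau^2r''(0)},$$
which holds uniformly on bounded sets. This layer has $4d+2$ neurons. For small $\tau$ and $h$, the network is within $\delta/2$ of $p$. □
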